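# The Super-Twisting Algorithm with a First-Order Actuator Has a Unique, Almost Globally Attractive Chattering Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Describing functions predict that an actuator lag turns the finite-time convergence of the super-twisting algorithm into a periodic oscillation. This paper proves that prediction, globally and without harmonic approximation, for an integrator plant with a first-order actuator, a constant input coefficient, and a constant perturbation. For all positive gains and every actuator time constant, the loop has exactly one nonconstant periodic orbit. The orbit is stable and attracts, at an exponential rate, every solution that does not end at the equilibrium. Only two trajectories enter the equilibrium. The proof rests on a Lyapunov function defined at the zero crossings of the sliding variable. Explicit bounds show that the describing function gives the period and the amplitude within universal factors, and their exact limits for extreme gain ratios are computed. The limiting crossing times and amplitudes persist approximately under sufficiently small coefficient variations and perturbation rates, on compact subsets of the basin of attraction.

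**Keywords:** Sliding mode control | Super-twisting algorithm | Chattering | Actuator dynamics | Limit cycles | Zero crossings

## 1 Introduction

The super-twisting algorithm (STA) drives a sliding variable of relative degree one to zero in finite time with a continuous input [1]. Lyapunov functions and reaching times are known for this ideal loop [2, 3]. Gutiérrez-Oribio and Stefanou [4] recently bounded the time between its zero crossings from below in terms of the excursion amplitude. Their bounds vanish with the amplitude, as they must, since the crossings of the ideal loop can accumulate. They leave actuator dynamics for future work.

With an actuator, the spacing of the crossings is what a designer observes as the chattering frequency. Boiko and Fridman [5] used describing functions to predict that the STA then converges to a periodic motion, and gain-tuning rules have been built on this prediction [6]. The method presupposes a nearly sinusoidal oscillation. It does not establish that a cycle exists, that it is unique, or that trajectories approach it. Homogeneity gives rigorous orders of accuracy under fast actuators [7], but does not identify the steady motion. Poincaré maps have been applied to the generalized suboptimal algorithm [8], and periodic solutions of the STA have been computed numerically by the locus of a perturbed relay system [9]. No proof of a unique, globally attracting chattering cycle for the STA appears to be available.

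This work gives such a proof for a first-order actuator, a constant input coefficient $a$, and a constant perturbation. There is no restriction on the positive gains $k_1,k_2$ or on the time constant $\mu$. Every solution either ends at the equilibrium or converges to one symmetric cycle. In the second case the time between crossings tends to a limit lying between $\pi$ and $16/3$ times $\mu\sqrt{k_2/a}/k_1$.

As in [4], the trajectory is cut into excursions, and the disturbance-compensated integrator state is examined at the crossings. Let $Z_n$ be its signed value at the $n$th crossing, and $Z_*$ its value on the cycle. The central estimate is
$$|Z_{n+2}-Z_*|\le\max\{|Z_{n+1}-Z_*|,\ |Z_n-Z_*|\}.$$
It holds globally, even though tangential contacts with zero can make the return map discontinuous.

Section 2 describes and normalizes the loop. Section 3 contains the results and their proofs. Section 4 compares the constants with the describing function. Section 5 discusses related work and scope, and Section 6 concludes.

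## 2 Problem setting

Consider the plant and actuator
$$\dot\sigma=a(\eta+\phi),\qquad \mu\dot\eta=-\eta+u, \tag{1}$$
with the controller
$$u=-k_1\lceil\sigma\rfloor^{1/2}+\nu,\qquad \dot\nu\in-k_2\operatorname{Sgn}(\sigma). \tag{2}$$
Here $\lceil s\rfloor^{1/2}=|s|^{1/2}\operatorname{sgn}s$ and $\operatorname{Sgn}(0)=[-1,1]$. Solutions are understood in the sense of Filippov [10]. Except in Corollary 2, the numbers $a,\mu,k_1,k_2>0$ and $\phi\in\mathbb R$ are constant.

Set
$$\varepsilon=\frac{\sqrt{k_2/a}}{k_1},\qquad x=\Big(\frac{k_1}{\mu k_2}\Big)^2\sigma,\qquad z=\frac{\nu+\phi}{\mu k_2},$$
and measure time in units of $\mu\varepsilon$. From now on, $t$ and primes refer to this time. The loop becomes
$$x''+\varepsilon x'+\lceil x\rfloor^{1/2}=z,\qquad z'\in-\varepsilon\operatorname{Sgn}(x), \tag{3}$$
with state $\xi=(x,x',z)$. It is invariant under $\xi\mapsto-\xi$. Its right-hand side has at most linear growth, so solutions exist for all time.

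The equation
$$y''+\varepsilon y'+\lceil y\rfloor^{1/2}=c-\varepsilon t \tag{4}$$
has unique solutions in both time directions. Indeed, near a zero $t_0$, every solution is asymptotic to a nonzero multiple of $(t-t_0)^j$, where the multiple and $j\in\{1,2,3\}$ are determined by the data at $t_0$. The difference $d$ of two solutions with the same data therefore satisfies
$$|d''|\le(\varepsilon+C|t-t_0|^{-1/2})\max|d'|,$$
with the maximum taken between $t_0$ and $t$. Gronwall's inequality gives $d=0$. Uniqueness implies continuous dependence on $c$ and on the initial data.

If $x(t)=0$ and $\xi(t)\ne0$ in (3), there are two cases. Either $x'(t)\ne0$, and $x$ changes sign, or $x'(t)=0$ and $x''(t)=z(t)\ne0$, and $x$ has an isolated contact with zero. On each side of $t$, one of $\pm x$ solves (4). Hence solutions of (3) are unique in both directions, and depend continuously on their initial states, as long as they avoid the origin.

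## 3 Main results

**Definition 1 (Zero crossing).** A zero crossing is a time at which $x=0$ and $x'\ne0$. Consecutive crossings are denoted by $t_n$. If $q_n$ is the sign of $x'(t_n)$, set $Z_n=q_nz(t_n)$ and $T_n=t_{n+1}-t_n$.

**Definition 2 (Arc).** An arc of length $T>0$ and bias $b\in\mathbb R$ is a function $x\in C^2[0,T]$ such that $x\ge0$, $x(0)=x(T)=0$, and
$$x''+\varepsilon x'+\sqrt x=z,\qquad z=z_0-b,\qquad z_0(t)=\varepsilon(T/2-t). \tag{5}$$
It is *balanced* if $b=0$. Its end data are
$$v^{\rm in}=x'(0),\quad v^{\rm out}=-x'(T),\quad Z^{\rm in}=\tfrac{\varepsilon T}2-b,\quad Z^{\rm out}=\tfrac{\varepsilon T}2+b.$$
Interior zeros and zero end slopes are allowed. Time translates are also called arcs.

If a solution avoids the origin on $[t_n,t_{n+1}]$, then $q_nx$ is an arc there, with $Z^{\rm in}=Z_n$ and $Z^{\rm out}=Z_{n+1}$.

For an arc, write $\rho=\sqrt x$ and $\ell(t)=1-e^{-\varepsilon(T-t)}$. Integrals without limits are over $[0,T]$. Since $\ell''=\varepsilon\ell'$, integrating (5) against $1$ and $\ell$ gives
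$$v^{\rm in}+v^{\rm out}=\int\rho+bT,\qquad \ell(0)\,v^{\rm in}=\int\ell\,(\rho-z). \tag{6}$$

**Lemma 1 (Elementary properties of arcs).**

1. A sequence of arcs with $(T,b)\to(\bar T,\bar b)$ and $\bar T>0$ has a subsequence that converges to an arc, in $C^2$ after rescaling to $[0,1]$. If $\bar T=0$, then $\|x\|_\infty+\|x'\|_\infty\to0$.
2. An arc exists whenever $b\ge\varepsilon T/2$. Above any arc lies an arc of the same length with any prescribed larger bias.
3. Every sufficiently short arc has $b>0$, and hence $Z^{\rm out}>|Z^{\rm in}|$.

*Proof.* Let $G$ be the Dirichlet Green operator of $-(d^2/dt^2+\varepsilon\,d/dt)$. It is positive, $G1\le T^2/2$, and $x=G(\sqrt x-z)$. Also, $x'$ vanishes somewhere. Thus
$$\|x\|_\infty\le\tfrac{T^2}2\big(\|x\|_\infty^{1/2}+\|z\|_\infty\big),\qquad \|x'\|_\infty\le Te^{\varepsilon T}\big(\|x\|_\infty^{1/2}+\|z\|_\infty\big). \tag{7}$$
Part 1 follows from (5), (7), and the Arzelà–Ascoli theorem.

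For part 2, iterate the order-preserving map $y\mapsto G(\sqrt y-z)$, starting from zero when $z\le0$, or from the given arc. The iterates increase and are bounded by the estimate used in (7). Their limit is the required arc.

If an arc has $b\le0$, part 2 gives a balanced arc of the same length. As $T\to0$, (7) yields $\rho=O(T^{3/2})$ for that arc. Then $\int\ell\rho=O(T^{7/2})$, whereas $\int\ell z_0\sim\varepsilon^2T^3/12$. By (6), $v^{\rm in}<0$, which is impossible. ∎

The next three lemmas concern arcs with $b\ge0$, that is, $Z^{\rm out}\ge Z^{\rm in}$.

**Lemma 2 (Shape of an arc with nonnegative bias).** If $b\ge0$, then $x>0$ and $\rho''<0$ on $(0,T)$, and $v^{\rm out}>0$.

*Proof.* Let $t_e$ be the first zero of $x$ in $(0,T]$. Let $t_A$ be the first zero of $x'$ in $(0,t_e)$, and put $A=x(t_A)$. On $(0,t_e)$, the function $H=xx''-x'^2/2=2\rho^3\rho''$ satisfies
$$H'+\varepsilon H=-x\,(2\varepsilon\rho'^2+\rho'+\varepsilon). \tag{8}$$
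Since $H(0)\le0$, it follows that $H<0$ on $(0,t_A]$. In particular, $x''(t_A)<0$.

The level $A$ is not reached again. To see this, consider
$$E=\tfrac12x'^2+\tfrac23(x^{3/2}-A^{3/2})+z(A-x).$$
One has $E(t_A)=0$ and $E'=-\varepsilon x'^2-\varepsilon(A-x)<0$ while $x<A$. At a first return to $A$, however, $E$ would be nonnegative.

If $H$ has no zero in $(0,t_e]$, then $x'(t_e)\ne0$. This forces $t_e=T$ and proves the lemma. Suppose instead that $s_1\in(t_A,t_e]$ is the first such zero. Define a function $\tilde x$ on an interval $[0,s_2]$ as follows.

If $s_1=t_e$, then $x(s_1)=x'(s_1)=0$ and $z(s_1)=x''(s_1)\ge0$. Take $s_2=s_1$ and $\tilde x=x$.

If $s_1<t_e$, put $r=-\rho'(s_1)>0$. From $H'(s_1)\ge0$ and (8), one obtains $1-2\varepsilon r\ge\varepsilon/r$. Since $\rho''(s_1)=0$,
$$z(s_1)=2r^2+(1-2\varepsilon r)\rho(s_1)>\varepsilon\rho(s_1)/r.$$
Continue $\rho$ beyond $s_1$ along its tangent line, which vanishes at $s_2=s_1+\rho(s_1)/r$, and let $\tilde x$ be the square of the resulting function. Then $z(s_2)>0$. On the added piece,
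$$\tilde x''+\varepsilon\tilde x'+\sqrt{\tilde x}=2r^2+(1-2\varepsilon r)\sqrt{\tilde x}>0.$$

In both cases $\tilde x$ vanishes at $0$ and $s_2$, satisfies $\tilde x''+\varepsilon\tilde x'+\sqrt{\tilde x}\ge0$, and has $\tilde x(t_A)=A$. Moreover, $s_2\le t_z\le T/2$, where $t_z$ is the zero of $z$. The translate $y(t)=\tilde x(t-t_z)$ is therefore defined on a subinterval of $[t_z,T]$.

On $(t_z,T)$ one has $z<0$, and so $x>0$, since an interior zero would require $z=x''\ge0$. On any component of $\{y>x\}$, the function $W=e^{\varepsilon t}(y'x-yx')$ satisfies
$$W'\ge e^{\varepsilon t}\sqrt{xy}\,(\sqrt y-\sqrt x)>0.$$
But $W\ge0$ at the left end of the component and $W\le0$ at its right end. Hence $y\le x$. This gives $x(t_z+t_A)\ge A$, a contradiction. ∎

For an arc with $b\ge0$, introduce the linearized operator
$$Lf=f''+\varepsilon f'+pf,\qquad p=\frac1{2\rho}.$$
By Lemma 2, $p=O(1/t)$ at $0$ and $p=O((T-t)^{-1/2})$ at $T$. Since $tp$ is integrable, the solution of
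$$LJ=0,\qquad J(T)=0,\qquad J'(T)=-1$$
extends continuously to $t=0$. Differentiating (5) gives $Lx'=-\varepsilon$, and direct calculation yields
$$Lx=m:=z-\tfrac12\rho,\qquad L\big[(T-t)x'+4x\big]=z+\varepsilon x'-Z^{\rm out}. \tag{9}$$
The function $m$ is strictly convex, and $m(T)<0$.

**Lemma 3 (Absence of conjugate points).** If $b\ge0$, then $J>0$ on $[0,T)$.

*Proof.* Suppose that $t_c$ is the largest zero of $J$ in $[0,T)$. Then $J'(t_c)$ is finite and nonnegative. For $t_c=0$, finiteness follows because $J'=O(|\log t|)$ and $J=O(t|\log t|)$, so that $pJ$ is integrable.

Set $\psi=e^{\varepsilon t}J$ on $[t_c,T]$ and $\psi=0$ on $[0,t_c]$. Both $f=x$ and $f=(T-t)x'+4x$ vanish at $T$. Both are nonnegative, since concavity gives $\rho+(T-t)\rho'\ge0$. For either choice,
$$\int\psi\,Lf=e^{\varepsilon t_c}J'(t_c)f(t_c)\ge0. \tag{10}$$

On $(t_c,T)$, the function $e^{-\varepsilon t}(\psi'\ell-\psi\ell')$ has derivative $-e^{-\varepsilon t}p\psi\ell\le0$, and it vanishes at $T$. Thus $\psi/\ell$ is nondecreasing on $[0,T)$.

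By (10) with $f=x$, the set $\{m\ge0\}$ is an interval $[0,t_m]$ with $t_m>t_c$. Put $\lambda=(\psi/\ell)(t_m)>0$. Then $(\psi-\lambda\ell)m\le0$, so $\int\ell m\ge0$. Since $\rho-z=z-2m$, (6) gives
$$\ell(0)\,v^{\rm in}\le\int\ell z_0.$$

Let $\alpha=\varepsilon T$ and $\beta=1-\alpha/(e^\alpha-1)\in(0,1)$. Integration gives
$$\varepsilon\int\ell z_0=\ell(0)\,(\alpha/2-\beta),\qquad \varepsilon\int\ell=\ell(0)\,(\alpha-\beta).$$
Hence $\varepsilon v^{\rm in}\le\alpha/2-\beta$. Integrating $x''+\varepsilon x'\le z_0$ and using $1-e^s\le-s$, one finds
$$\varepsilon x'\le z_0+1-(1+\beta)e^{-\varepsilon t}\le\alpha/2-\log(1+\beta). \tag{11}$$

Since $z$ decreases and $\psi/\ell$ is nondecreasing, Chebyshev's integral inequality gives
$$\frac{\int\psi z}{\int\psi}\le\frac{\int\ell z_0}{\int\ell}=\frac{\alpha/2-\beta}{\alpha-\beta}\le\frac\beta2. \tag{12}$$
The last inequality is equivalent to $(\alpha/2-\beta+1)^2\le\alpha^2/4+1$. It holds because $\alpha/2-\beta+1=(\alpha/2)\coth(\alpha/2)$ and $\sinh s\ge s$ for $s\ge0$.

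Finally, $Z^{\rm out}\ge\alpha/2$. By (11) and (12),
$$\int\psi\,(z+\varepsilon x'-Z^{\rm out})\le\Big(\frac\beta2-\log(1+\beta)\Big)\int\psi<0.$$
In view of (9), this contradicts (10). ∎

**Lemma 4 (Comparison).** Let $X$ be an arc of length $T$ with bias $b\ge0$ and forcing $z$, and let $c\ge0$.

1. Suppose that $y\ge0$ on $[s,T]\subset[0,T]$, $y(s)=y(T)=0$, and $y''+\varepsilon y'+\sqrt y=z+c$. Then $y\le X$. In particular, an arc with nonnegative bias is determined by $(T,b)$.
2. Suppose that $y\ge0$ on $[0,T]$, $y(T)=0$, and $y''+\varepsilon y'+\sqrt y=z-c$. Then $-y'(T)\ge v^{\rm out}(X)$.

*Proof.* For part 1, put $d=y-X$. Concavity of the square root gives $Ld\ge0$. On a component of $\{d>0\}$, the function $e^{\varepsilon t}(d'J-dJ')$ is nondecreasing and is nonpositive at the right end. So $d/J$ is nonincreasing there. By Lemma 3 it vanishes at the left end, a contradiction.

For part 2, suppose that $v:=-y'(T)<v^{\rm out}(X)$, and put $\kappa=v^{\rm out}(X)-v$. Note that $v>0$, because $y\ge0$ and $z(T)-c<0$. Let $y_\theta$ solve
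$$y_\theta''+\varepsilon y_\theta'+\lceil y_\theta\rfloor^{1/2}=z-\theta c,\qquad y_\theta(T)=0,\qquad -y_\theta'(T)=v^{\rm out}(X)-\theta\kappa.$$
Then $y_0=X$ and $y_1=y$.

The following local fact is needed. If $\theta\in[0,1]$, $s\in[0,T)$, $y_\theta(s)=0$, and $y_\theta\ge0$ on $[s,T]$, then, as $h\to0$,
$$y_{\theta+h}=y_\theta-h\,(Q+o(1))\ \text{ uniformly on }[s,T],\qquad y'_{\theta+h}(s)=y_\theta'(s)+o(|h|^{1/2}), \tag{13}$$
where $Q$ is continuous and positive on $[s,T)$.

To prove it, observe that $y_\theta|_{[s,T]}$ is an arc with nonnegative bias. Let $p,L,J$ refer to this arc. With $K(t)=(e^{\varepsilon t}-1)/\varepsilon$, the quotient $Q_h=(y_\theta-y_{\theta+h})/h$ satisfies
$$Q_h(t)=\kappa K(T-t)+\int_t^TK(r-t)\big(c-P_h(r)Q_h(r)\big)\,dr.$$
Here $P_h$ is the difference quotient of $\lceil\cdot\rfloor^{1/2}$ between $y_\theta$ and $y_{\theta+h}$. Thus $0\le P_h\le4p$ and $P_h\to p$ pointwise. Since $(r-s)p(r)$ is integrable, Gronwall's inequality and dominated convergence give $Q_h\to Q$ uniformly, where $LQ=c$, $Q(T)=0$, and $Q'(T)=-\kappa$. The Wronskian argument of part 1 shows that $Q/J$ is nonincreasing. Hence $Q\ge\kappa J>0$ on $[s,T)$.

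The difference $\lceil y_\theta\rfloor^{1/2}-\lceil y_{\theta+h}\rfloor^{1/2}$ is $O(|h|^{1/2})$ uniformly and $O(|h|)$ at each interior point. Its $L^1$ norm is therefore $o(|h|^{1/2})$. Integrating the equation once completes the proof of (13).

Taking $\theta=s=0$ in (13) gives $y_h(0)<0$ for small $h>0$. There is consequently a smallest $\theta\in(0,1]$ for which $y_\theta\ge0$ on $[0,T]$. For small $h<0$, let $s_h$ be the largest zero of $y_{\theta+h}$ in $[0,T)$. These zeros stay away from $T$, since the terminal speeds are at least $v$. Along a sequence $h\uparrow0$, they converge to a zero $s<T$ of $y_\theta$.

By (13), $s_h<s$ for small $|h|$. Hence $s$ is an interior zero of $y_\theta\ge0$. It follows that $y_\theta'(s)=0$ and $y_\theta''(s)>0$, since a triple zero would change sign. On $[s_h,s]$, therefore, $y''_{\theta+h}\ge\gamma$ for some fixed $\gamma>0$. As $y'_{\theta+h}(s_h)\ge0$, this gives
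$$y'_{\theta+h}(s)^2\ge2\gamma\,y_{\theta+h}(s).$$
By (13), the left side is $o(|h|)$, while the right side is asymptotic to $2\gamma Q(s)|h|$. This is a contradiction. ∎

Lemma 3 also gives smooth dependence on $(T,b)$. With $x(t)=T^2Y(t/T)$, equation (5) becomes
$$T^{-1}Y''+\varepsilon Y'+\sqrt Y=\varepsilon(\tfrac12-s)-b/T,\qquad Y(0)=Y(1)=0. \tag{14}$$
At an arc with $b\ge0$ and $v^{\rm in}>0$, the function $Y/(s(1-s))$ is positive on $[0,1]$. The map $Y\mapsto\sqrt Y$ is then locally smooth from the $C^2$ functions with zero end values into $C^0$. The linearization of (14) is Fredholm of index zero, and it is injective by Lemma 3. By the implicit function theorem, such an arc belongs to a locally unique smooth family of arcs, parametrized by a full neighborhood of $(T,b)$.

Whenever the balanced arc of length $T$ exists, denote it by $X_T$ and put
$$\Delta(T)=v^{\rm in}(X_T)-v^{\rm out}(X_T).$$
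A zero of $\Delta$ gives a symmetric periodic solution of (3).

**Lemma 5 (Direction of the zeros of $\Delta$).** If $\Delta(T)=0$, then the common end speed $v$ satisfies $0<v<T/2$, and $\Delta'(T)>0$.

*Proof.* Write $x=X_T$ and $Z=\varepsilon T/2$. Lemma 2 gives $v>0$.

*Step 1: the end speed.* Let $g=x''+\rho=z-\varepsilon x'$. Then
$$g'+\varepsilon g=\varepsilon(\rho-1),\qquad g(0)=Z-\varepsilon v=-g(T),\qquad \int g=\int gx'=0. \tag{15}$$
In particular, $\int g^2=\int gz$. Suppose that $g(0)\le0$. Since $\rho$ is strictly concave and $g(T)\ge0$, the function $e^{\varepsilon t}g$ strictly decreases, then increases, then decreases. So $g$ has exactly one interior zero $t_g$, and is negative before it and positive after it. Then $\int g^2=\int g\,(z-z(t_g))<0$, which is impossible. Thus $\varepsilon v<Z$.

*Step 2: a formula for $\Delta'$.* Here $p$ is integrable. Let $\psi_0,\psi_1$ solve $\psi''-\varepsilon\psi'+p\psi=0$ with end values $(1,0)$ and $(0,1)$. By Lemma 3, they exist, $\psi_0>0$ on $[0,T)$, and $\psi_1/\psi_0$ increases strictly from $0$ to $\infty$. Hence $\psi=\psi_1-\psi_0$ changes sign exactly once, from negative to positive, at a point $s$. For $f$ vanishing at both ends,
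$$\int\psi_0Lf=-f'(0),\qquad \int\psi_1Lf=f'(T).$$

Differentiating (14) at $b=0$ shows that $f(t)=T^2(\partial_TY)(t/T)$ satisfies $Lf=x''/T$. Since $\Delta=T(Y'(0)+Y'(1))$ vanishes at the given $T$,
$$\Delta'(T)=f'(0)+f'(T)=\frac1T\int\psi x''. \tag{16}$$

Taking $f=x$ instead gives $\int\psi_0m=\int\psi_1m=-v$, so $\int\psi m=0$. Let $t_m$ be the unique zero of $m$, and put $\lambda=(\psi_1/\psi_0)(t_m)$. Then
$$(\lambda-1)v=\int(\psi_1-\lambda\psi_0)m<0.$$
Therefore $\lambda<1$, which means that $s>t_m$ and $m(s)<0$.

*Step 3: the sign of (16).* Define $R_\theta=\theta m-x''$ and $\theta_0=1-\varepsilon v/Z\in(0,1)$. Then
$$R_\theta(0)=(\theta-\theta_0)Z=-R_\theta(T).$$
For $\theta_0\le\theta<1$,
$$R_\theta'+\varepsilon R_\theta=\varepsilon\theta m+\varepsilon(1-\theta)+(1-\theta/2)\rho'.$$
While $\rho'>-2\varepsilon$, both $m$ and $\rho'$ decrease, so the right side decreases strictly from $+\infty$. Once $\rho'\le-2\varepsilon$, the function $m$ increases toward $m(T)<0$, and the right side is less than $-\varepsilon$. Thus $e^{\varepsilon t}R_\theta$ first increases strictly and then decreases strictly. It follows that $R_{\theta_0}>0$ on $(0,T)$. It also follows that, for $\theta_0<\theta<1$, $R_\theta$ has exactly one zero and passes there from positive to negative.

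The last conclusion also holds for $\theta\ge1$. Indeed,
$$R_\theta/\rho=(\theta-1)z/\rho+2\varepsilon\rho'+1-\theta/2$$
is strictly decreasing, because concavity gives $(z/\rho)'=-\varepsilon\,[\rho+(T/2-t)\rho']/\rho^2<0$.

Choose $\theta=\theta_0-R_{\theta_0}(s)/m(s)>\theta_0$. Then $R_\theta(s)=0$, so $\psi R_\theta<0$ except at $s$. Hence $\int\psi x''=-\int\psi R_\theta>0$. ∎

**Proposition 1 (The critical length).** There is $T_*>0$ such that $X_T$ exists for all $T\ge T_*$, and
$$\operatorname{sgn}\Delta(T)=\operatorname{sgn}(T-T_*)$$
whenever $X_T$ exists.

*Proof.* First fix $T>\max\{16,8/\varepsilon\}$. Consider an arc of this length with $b\ge0$, and put $M=\max\rho$. The function $y=(T-t)(t/2-1/\varepsilon)$ solves $y''+\varepsilon y'=z_0$ and has nonpositive end values. The maximum principle gives $x\ge y$. Evaluation at $T/2$ yields $M\ge T/4>4$.

By (6) and concavity, $v^{\rm in}+v^{\rm out}\ge T(M/2+b)$. Integrating $x''+\varepsilon x'\ge-(M+Z^{\rm out})$ from the maximum point gives
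$$2v^{\rm out}\le\frac2\varepsilon(M+b)+T<T(M/2+b).$$
Thus $v^{\rm in}>v^{\rm out}>0$. The set of $b\ge0$ for which an arc of this length exists is therefore relatively open, by the implicit function theorem. It is nonempty and closed by Lemma 1, so it contains $0$.

Consequently, the set $\mathcal P=\{T:\ X_T\text{ exists and }\Delta(T)\ge0\}$ is nonempty. By Lemma 1, it is closed and bounded away from zero. Let $T_*=\min\mathcal P$.

At every $T\in\mathcal P$ one has $v^{\rm in}\ge v^{\rm out}>0$, so $\Delta$ is defined and smooth nearby. By continuity or by Lemma 5, it is positive immediately to the right. Hence $\mathcal P=[T_*,\infty)$. Minimality gives $\Delta(T_*)=0$, and Lemma 5 excludes a later zero. ∎

Write $X_*=X_{T_*}$, $Z_*=\varepsilon T_*/2$, and $A_*=\max X_*$. These depend only on $\varepsilon$.

**Proposition 2 (Zero-crossing inequality).** Let $x_1,x_2$ be arcs such that
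$$v^{\rm out}(x_1)=v^{\rm in}(x_2)=v,\qquad Z^{\rm out}(x_1)=Z^{\rm in}(x_2)=Z_1.$$
Put $Z_0=Z^{\rm in}(x_1)$ and $Z_2=Z^{\rm out}(x_2)$. The first arc may have length zero, meaning that $v=0$ and $Z_0=-Z_1$. Unless $Z_0=Z_1=Z_2=Z_*$,
$$|Z_2-Z_*|<\max\{|Z_1-Z_*|,\ |Z_0-Z_*|\}. \tag{17}$$

*Proof.* Put $e_j=Z_j-Z_*$, and suppose that $|e_2|\ge\max\{|e_0|,|e_1|\}$ and $e_2\ne0$. The length and bias of $x_2$ are
$$T=T_*+\frac{e_1+e_2}\varepsilon,\qquad b=\frac{e_2-e_1}2,$$
so $(T,b)\ne(T_*,0)$. The length of $x_1$ is $T+(e_0-e_2)/\varepsilon$. Translate $x_1$ so that it also ends at time $T$. The forcings of $x_1$, $X_T$, and $x_2$ are then $z_0+b$, $z_0$, and $z_0-b$, respectively.

If $e_2>0$, then $T\ge T_*$, $b\ge0$, and $x_1$ is no longer than $x_2$. The arc $X_T$ exists by Proposition 1. Lemma 4(1) gives $x_1\le X_T\le x_2$ where these are defined. Hence
$$v^{\rm in}(X_T)\le v\le v^{\rm out}(X_T).$$
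The first inequality is strict if $b>0$, since equal initial slopes would give $x_2''(0)<X_T''(0)$. Thus $\Delta(T)\le0$, strictly if $b>0$. This contradicts Proposition 1.

If $e_2<0$, then $T\le T_*$, $b\le0$, and $x_1$ is at least as long as $x_2$. By Lemma 1(2), $X_T$ exists and $x_2\le X_T$. Applying Lemma 4(2) to $x_1|_{[0,T]}$ gives
$$v^{\rm out}(X_T)\le v\le v^{\rm in}(X_T).$$
As before, the second inequality is strict if $b<0$. This again contradicts Proposition 1. ∎

Extend $X_*$ by $x(t+T_*)=-x(t)$. Since $\Delta(T_*)=0$, this defines a solution $\xi_*$ of (3) with period $2T_*$ and two zero crossings per period. Denote its orbit by $\Gamma$.

**Theorem 1 (Global chattering cycle).** For every $\varepsilon>0$, system (3) has the following properties.

1. The set $\mathcal W$ of states from which the origin can be reached consists of the origin and two orbits, which are negatives of each other. A solution that leaves the origin never returns. No increasing sequence of zero crossings has a finite limit.
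2. Every solution is either identically zero after a finite time, or satisfies $\xi(t)-\xi_*(t-t_\infty)\to0$ exponentially for some $t_\infty$.
3. The orbit $\Gamma$ is orbitally asymptotically stable and is the only nonconstant periodic orbit.

In particular, $\Gamma$ attracts every initial state outside the curve $\mathcal W$, which has measure zero.

*Proof.* By Proposition 2,
$$V_n=\max\{|Z_n-Z_*|,\ |Z_{n+1}-Z_*|\}$$
is nonincreasing as long as the solution avoids the origin.

*Step 1: the origin.* Suppose that $\xi\ne0$ on $(s_0,s_1)$ and $\xi(s_1)=0$. If crossings accumulated at $s_1$, then $T_n\to0$ and $Z_n\to0$. But Lemma 1(3) would give $Z_{n+1}>|Z_n|$ for all large $n$, which is incompatible with $Z_n\to0$. Hence $x$ has one sign just before $s_1$.

Up to sign, $x$ is then the unique solution of (4) with zero value, slope, and forcing at $s_1$. Conversely, that solution is asymptotic to $\varepsilon(s_1-t)^3/6$, so it does solve (3) just before $s_1$. Backward uniqueness gives exactly two orbits entering the origin.

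If such a solution has a crossing in $(s_0,s_1)$, its final piece is an arc with $Z^{\rm out}=0$. Proposition 2 therefore shows that a solution with $V_n<Z_*$ for some $n$ never reaches the origin afterward.

Now suppose that a solution leaves the origin at $s_0$. If it had no crossing just after $s_0$, one could assume $x\ge0$ there. Then $z=-\varepsilon(t-s_0)$ would force $x<0$. So crossings accumulate at $s_0$ from the right. By Lemma 1(3), the corresponding $Z_n$ are small and positive. Thus $V_n<Z_*$, and the solution never returns. Since zeros are isolated away from the origin, part 1 follows.

*Step 2: convergence.* A solution that is not eventually zero now avoids the origin after some time. It has infinitely many crossings. Otherwise one could assume $x\ge0$ eventually, and $x''+\varepsilon x'\le z\to-\infty$ would give a contradiction.

Let $V=\lim V_n$, and suppose that $V>0$. Choose a subsequence along which $|Z_{n+2}-Z_*|\to V$ and $(Z_n,Z_{n+1},Z_{n+2})\to(\bar Z_0,\bar Z_1,\bar Z_2)$. Then
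$$|\bar Z_2-Z_*|=V\ge\max\{|\bar Z_0-Z_*|,\ |\bar Z_1-Z_*|\}.$$
If $T_{n+1}$ had a positive limit, Lemma 1(1) would give a limiting pair of arcs violating (17). Hence $T_{n+1}\to0$, and Lemma 1(3) gives $\bar Z_2=-\bar Z_1\ge0$. The last display then forces $\bar Z_2=0$ and $V=Z_*$.

Along this subsequence, $\xi(t_{n+2})\to0$. The following arc satisfies $x''+\varepsilon x'\le Z_{n+2}-\varepsilon t$ with initial slope tending to zero, so $T_{n+2}\to0$ as well. By Lemma 1(3), both $Z_{n+2}$ and $Z_{n+3}=\varepsilon T_{n+2}-Z_{n+2}$ are small and positive. This gives $V_{n+2}<Z_*=V$, a contradiction.

Thus $Z_n\to Z_*$. By compactness and the uniqueness in Lemma 4(1), arcs whose data $(Z^{\rm in},Z^{\rm out})$ approach $(Z_*,Z_*)$ converge to $X_*$. The solution therefore approaches $\Gamma$.

A solution starting near $\Gamma$ stays near it up to its second crossing, by continuous dependence. Its values $V_n$ are then small for all $n$, so all its later arcs are near $X_*$. This proves part 3.

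*Step 3: the rate.* On the smooth family of arcs through $X_*$, regard $v^{\rm in}$ and $v^{\rm out}$ as functions of $(Z^{\rm in},Z^{\rm out})$. For large $n$,
$$v^{\rm out}(Z_n,Z_{n+1})=v^{\rm in}(Z_{n+1},Z_{n+2}).$$
With $e_n=Z_n-Z_*$, this gives
$$c_2e_{n+2}=c_1e_{n+1}+c_0e_n+O(V_n^2),$$
where $c_2=\partial_2v^{\rm in}$, $c_1=\partial_2v^{\rm out}-\partial_1v^{\rm in}$, and $c_0=\partial_1v^{\rm out}$ at $(Z_*,Z_*)$.

Decreasing $Z^{\rm in}$ with $Z^{\rm out}=Z_*$ fixed gives a shorter arc. When the right ends are aligned, it lies below $X_*$ by Lemma 4(1). Hence $c_0\ge0$. Moreover,
$$c_2-c_1-c_0=\tfrac2\varepsilon\Delta'(T_*)>0,\qquad c_2+c_1-c_0=\partial_b(v^{\rm in}+v^{\rm out})\ge T_*.$$
The last inequality follows from (6), since the arcs increase with $b\ge0$.

Thus $|c_1|+c_0<c_2$, and $V_{n+2}\le\lambda V_n$ for some $\lambda<1$ and all large $n$. By smooth dependence, the arcs converge exponentially to $X_*$, and $t_n-nT_*$ converges exponentially. This proves part 2. ∎

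**Theorem 2 (Period and amplitude).** For every $\varepsilon>0$,
$$\pi<T_*<\frac{16}3,\qquad \frac9{16}<A_*<\frac{16}{3\sqrt3}. \tag{18}$$
As $\varepsilon\to\infty$, $T_*\to8\sqrt2/\pi$ and $A_*\to16/\pi^2$. As $\varepsilon\to0$,
$$A_*\to\bar A=\left(\frac{B(4/3,1/2)}{B(5/3,1/2)}\right)^2,\qquad T_*\to\frac2{\sqrt3}B(2/3,1/2)\,\bar A^{1/4},$$
where $B$ is the Beta function.

*Proof.* Write $x=X_*$ and $T=T_*$, and use $v,g$ from Lemma 5. Multiplying (5) by $x'$ and integrating gives
$$I:=\int x'^2=\int\rho^2.$$
Also, $\int gx''=\int(z-\varepsilon x')x''=0$. Since $g=x''+\rho$ and $g(0)>0$,
$$\int x''^2=-\int\rho x''=2\int\rho\rho'^2,\qquad \int x''^2=I-\int g^2<I. \tag{19}$$
The function $x'$ has mean zero, so Wirtinger's inequality gives $I\le(T/\pi)^2\int x''^2$. Hence $T>\pi$.

Favard's inequality [11] states that a nonnegative concave function $f$ on $[0,T]$ satisfies $\int f^2\le\frac4{3T}(\int f)^2$. By (6), $\int\rho=2v$. Integrating $(x'^2)'$ from the maximum point to both ends gives $v^2\le\int|x'x''|$. Therefore
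$$v^2<I\le\frac{16v^2}{3T},$$
and $T<16/3$. Since $2v<T$, one also has $I<4T/3$. Thus $A_*\le\frac12\sqrt{TI}<T/\sqrt3$.

Let $M=\sqrt{A_*}$, and let $h(r)$ be the sum of $|\rho'|$ at the two points where $\rho=r$. By concavity, $h$ decreases. Chebyshev's inequality with weight $r$ and (19) give
$$I=4\int_0^Mr^2h\,dr\le\frac{8M}3\int_0^Mrh\,dr=\frac{4M}3\int x''^2<\frac{4M}3I.$$
So $M>3/4$, which completes (18).

By (18) and (19), the arcs $X_*$, rescaled to $[0,1]$, are bounded in $H^2$ uniformly in $\varepsilon$. They are therefore precompact in $C^1$, and it suffices to identify subsequential limits.

As $\varepsilon\to\infty$, $T/2-t-x'=g/\varepsilon\to0$ in $L^2$. The limit is $x=t(T-t)/2$. The identity $2v=\int\rho$ becomes $T=\pi T^2/(8\sqrt2)$, and the amplitude is $T^2/8$.

As $\varepsilon\to0$, $g=\varepsilon(T/2-t-x')\to0$ uniformly. The limit solves $x''+\sqrt x=0$ and has amplitude $A\ge9/16$. Thus $x'^2=\frac43(A^{3/2}-x^{3/2})$, and
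$$\int x^j=\frac2{\sqrt3}A^{j+1/4}B\Big(\frac{2j+2}3,\frac12\Big),\qquad j\ge0.$$
The identity $\int x=\int x'^2=\int x^{3/2}$ determines $A$, and $j=0$ gives $T$. ∎

**Corollary 1 (Amplitude-independent separation of crossings).** Along every solution of (1)–(2) that does not end at the equilibrium, the physical time between consecutive crossings converges to a number $\Theta$, and the excursion amplitudes of $\sigma$ converge to a number $\mathcal A$. Neither depends on the solution, and
$$\pi<\frac{k_1\Theta}{\mu\sqrt{k_2/a}}<\frac{16}3,\qquad \frac9{16}<\Big(\frac{k_1}{\mu k_2}\Big)^2\mathcal A<\frac{16}{3\sqrt3}.$$

*Proof.* Apply Theorems 1 and 2 with $\Theta=\mu\varepsilon T_*$ and $\mathcal A=(\mu k_2/k_1)^2A_*$. ∎

For the last result, identify $\xi$ with $(\sigma,\eta+\phi,\nu+\phi)$ through the nominal scaling.

**Corollary 2 (Small uncertainty).** Let $\mathcal K$ be a compact set of states disjoint from $\mathcal W$, and let $\gamma>0$. There are $\delta,\bar t>0$ with the following property. Replace $a$ by a measurable $a(t)$ with $|a(t)-a|\le\delta$, and let $\phi$ be Lipschitz with $|\dot\phi|\le\delta$. Then every solution starting in $\mathcal K$ crosses zero infinitely often. After time $\bar t$, its crossing intervals and excursion amplitudes are within $\gamma$ of $\Theta$ and $\mathcal A$.

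*Proof.* Take a compact neighborhood $U$ of $\Gamma$ disjoint from $\mathcal W$, and $r>0$ such that $U$ contains the $2r$-neighborhood of $\Gamma$. Theorem 1 and continuous dependence give a time $\bar t$ after which all nominal solutions from $\mathcal K\cup U$ remain within $r$ of $\Gamma$.

As $\delta\to0$, perturbed solutions from $\mathcal K\cup U$ are precompact on bounded time intervals, and their limits solve the nominal inclusion [10]. Nominal solutions from this set are unique. For small $\delta$, each perturbed solution therefore stays within $r$ of the nominal one for a time $2\bar t$, whatever its starting time. Restarting at multiples of $\bar t$ shows that it remains within $2r$ of $\Gamma$ for $t\ge\bar t$.

For small $r$ and $\delta$, on each later window of two periods, it is then as close as desired to a time shift of $\xi_*$. At the crossings of $\xi_*$, the quantity $\eta+\phi$ is nonzero, and it determines the sign of $\dot\sigma$. Each such crossing thus corresponds to exactly one nearby perturbed crossing, and the claim follows. ∎

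**Remark 1 (Accumulation of crossings).** The ideal STA can reach the origin through infinitely many crossings [3, 4]. Theorem 1 shows that an arbitrarily small first-order lag removes this behavior. Short excursions grow, by Lemma 1(3), so crossings can accumulate only backward in time, at an instant when a solution leaves the equilibrium.

## 4 Numerical illustration

The numbers in this section are evaluations of closed-form expressions. No simulation is used.

Substituting $x=A\sin\omega t$ in (3) and retaining first harmonics gives
$$\omega^2=\frac{\chi}{\sqrt A}=\frac4{\pi A},\qquad \chi=\frac2\pi\int_0^\pi\sin^{3/2}s\,ds\approx1.1128.$$
This describing-function prediction does not depend on $\varepsilon$. The table compares it with Theorem 2.

| | Half-period | Amplitude |
|---|---|---|
| Describing function | 3.185 | 1.309 |
| Exact limit as $\varepsilon\to0$ | 3.187 | 1.295 |
| Exact limit as $\varepsilon\to\infty$ | 3.601 | 1.621 |
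| Proved range for all $\varepsilon$ | (3.141, 5.334) | (0.562, 3.080) |

For all gains, the true frequency exceeds the predicted one by less than $1.5\%$, if at all, and it is more than $59\%$ of the prediction. For small $\varepsilon$, the predicted amplitude is accurate to about $1\%$. For large $\varepsilon$, the true amplitude is about $24\%$ larger than predicted. Reducing $\mu$ does not reduce these relative errors, because $\varepsilon$ is independent of $\mu$.

For the gains $k_1=1.5$ and $k_2=1.1$ used in [4], with $a=1$, Corollary 1 gives
$$2.19\,\mu<\Theta<3.73\,\mu,\qquad 0.30\,\mu^2<\mathcal A<1.66\,\mu^2.$$
The describing function predicts $2.23\,\mu$ and $0.70\,\mu^2$.

## 5 Discussion

The prediction of a chattering cycle is due to the describing-function literature [5, 6], and the order $\mu^2$ of its size is expected from homogeneity [7]. Theorem 1 adds existence, uniqueness, and the complete basin of attraction for (1)–(2). It excludes asymmetric cycles, coexisting cycles, and quasiperiodic or chaotic steady motions at every choice of gains.

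Global results are known for some loops made of a linear system and a single relay. These include certificates based on linear matrix inequalities [12] and a contraction theorem for second-order nonminimum-phase plants [13]. Both use the linear flow between switchings, which is unavailable here because of the square-root term. For a relay with a stable first-order plant and a first-order actuator, there is no nonconstant periodic solution at all [14]. The STA with the same actuator and an integrator plant always has one.

Several tools in the proofs are classical. Monotone iteration and sublinear comparison are treated in [15, 16]. The expression $xx''-x'^2/2$ comes from third-order oscillation theory [17]. Testing a linearized equation with scaling-type functions and matching sign changes is familiar from uniqueness proofs for ground states [18]. The ingredients specific to this problem are the absence of conjugate points when $Z^{\rm out}\ge Z^{\rm in}$, and the comparison of two consecutive excursions with one balanced arc.

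That comparison uses the fact that the integrator has the same slope on every excursion, and that an excursion solves a second-order equation. The results therefore do not cover higher-order actuators, delays, or the continuous homogeneous variants of the STA. Time-varying coefficients and perturbations are covered only by Corollary 2, whose margin $\delta$ is not explicit.

## 6 Conclusion

For an integrator plant with a first-order actuator, a constant input coefficient, and a constant perturbation, the STA has exactly one chattering cycle for all positive gains. The cycle attracts every initial state outside a curve through the equilibrium. The signed integrator values at consecutive zero crossings provide a global Lyapunov function, and the limiting crossing time and amplitude satisfy explicit two-sided bounds. Whether uniqueness persists for second-order actuators or large perturbation rates remains open.
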